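# Exact Cooperation Thresholds in Games with Nonlinear Opinion Dynamics and Sigmoidal Net Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when mutual cooperation and mutual defection are both stable in the nonlinear opinion dynamics model of repeated games. For two-strategy games we prove a condition that is necessary and sufficient for payoff biases of any size. It holds for heterogeneous agents on any strongly connected directed network, provided that every net coupling between agents is an increasing sigmoid. The condition is a convex program and yields an exact attention threshold for cooperation. Within this class we also study regions of attraction. For two identical agents in a social dilemma, whose self-gain does not exceed their mutual gain, the region of attraction of cooperation grows strictly with attention. For additive games with a common resistance and small bias, this fails on every such network with three or more agents. Finally, in public goods games with an even number of contribution levels, we find the exact threshold for a stable, unanimous preference for full contribution over free riding.

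## I. Introduction

Reciprocity can sustain cooperation among individuals who would each gain by defecting [1]. Park, Bizyaeva, Kawakatsu, Franci, and Leonard [2] modeled this effect by adding game payoffs to the nonlinear opinion dynamics of [3]. Their main result, [2, Theorem 2], obtains mutual cooperation and mutual defection from a pitchfork bifurcation at a critical attention $u^*$, with the payoff bias as an unfolding parameter. This describes the dynamics when attention is near $u^*$ and the bias is small. In a social dilemma, however, the bias is the temptation to defect, and it need not be small. The local theorem then does not decide whether cooperation can be stable.

Our first contribution is a necessary and sufficient condition for bistability in two-strategy games. We assume that the network is strongly connected and that the net couplings are increasing sigmoids. For reciprocating agents, this covers all additive games and all games with strategic complements. It also covers a class of games with strategic substitutes above an explicit level of attention. The bias is arbitrary, and agents may differ in resistance, attention, gains, and payoffs.

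Our second contribution addresses two questions raised in [2], within the same class. One is whether more attention enlarges the region of attraction of cooperation, as the reduced bifurcation diagram suggests. We prove that it does for two identical agents in a social dilemma whose self-gain is at most their mutual gain. With three or more agents, additive payoffs, a common resistance, and small bias, we prove that more attention can turn cooperation into defection. The other question concerns games with more strategies. We extend the exact threshold to public goods games with an even number of levels, and show that this extension can fail with three levels.

Global results are available for related models without bias. In particular, Fontan and Altafini [4] proved uniqueness and stability of the positive equilibrium beyond the pitchfork, so the unbiased case of our first theorem is essentially known. Unfolding analyses [3], [5], including a recent one on graphons [6], treat small inputs. Gupta, Banavar, and Bizyaeva [7] bound the neighborhood in which the local reduction is valid. A spectral condition that excludes clustered equilibria is given in [8], and cooperation in a different model with binary actions is studied in [9]. We know of no earlier exact bistability condition for the model of [2] with finite bias on general networks.

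Our methods have precedents. The use of concavity to single out one stable solution of a monotone system is classical [10], [11]. Il'yasov [12] locates saddle-node bifurcations through max–min formulas of Collatz–Wielandt type. Jeeninga, De Persis, and van der Schaft [13] describe the feasible loads of a DC power grid as a convex set, and theirs is the closest analogue of our first theorem.

In §II we state the model and assumptions. In §III we present the results for two strategies, and in §IV those for more strategies. In §V we evaluate the thresholds in examples, and in §VI we list what remains open. All proofs are in the Appendix.

## II. Opinion Dynamics in Games

There are $N_a\ge2$ agents and $N_s$ strategies. Agent $i$ holds a relative opinion $Z_i\in\mathbb R^{N_s}$ with $\sum_jZ_{ij}=0$. It plays strategy $j$ with probability $x_{ij}$ proportional to $\exp(Z_{ij}/\eta)$, where $\eta>0$. The model of [2], with gains that do not depend on the strategy, is
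$$\dot Z_i=d_i\Big(-Z_i+P_0\Big[u\nu_i\sum_kS(A_{ik}Z_k)+U_i(x)\Big]\Big).\tag{1}$$
Here $P_0=I-\mathbf 1\mathbf 1^T/N_s$, $U_i$ is the payoff vector, and $d_i>0$ is the resistance. Agent $i$ has attention $u\nu_i$, where $\nu_i>0$ is fixed and $u>0$ is the tuning parameter. The function $S$ acts entrywise. It is smooth, odd, and bounded, with $S'(0)>0$ and $S''<0$ on $(0,\infty)$. Agents reciprocate, meaning that all gains satisfy $A_{ik}\ge0$.

**Example 1 (Prisoner's dilemma).** Strategy 1 is cooperation and strategy 2 is defection. Against each opponent, the payoffs $(p_{11},p_{12},p_{21},p_{22})=(p_{CC},p_{CD},p_{DC},p_{DD})$ satisfy $p_{DC}>p_{CC}>p_{DD}>p_{CD}$.

**Example 2 (Public goods game).** Strategy $j$ pays $a(N_s-j)$ into a pool, where $a>0$. The pool is multiplied by $\rho\in(1,N_a)$ and shared equally. Hence
$$(P_0U_i)_j=\kappa\Big(j-\frac{N_s+1}{2}\Big),\qquad \kappa=a\Big(1-\frac{\rho}{N_a}\Big)>0.\tag{2}$$

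### A. Two Strategies

Let $N_s=2$ and $U_{ij}(x)=\sum_{k\ne i}\sum_lp^{ik}_{jl}x_{kl}+b^i_j$. Put $p^{ii}=0$ and, for $k\neq i$,
$$p^{ik}=p^{ik}_{11}-p^{ik}_{12}-p^{ik}_{21}+p^{ik}_{22},\qquad p^{ik}_\perp=p^{ik}_{11}+p^{ik}_{12}-p^{ik}_{21}-p^{ik}_{22}.$$
Strategies are complements if $p^{ik}>0$ and substitutes if $p^{ik}<0$. The game is *additive* if all $p^{ik}$ vanish.

With $z_i=Z_{i1}$ we have $x_{i1}=\frac12(1+\tanh(z_i/\eta))$. Writing $D=\operatorname{diag}(d_i)$, the model becomes
$$\dot z=DF(z),\qquad F_i(z)=-z_i+\sum_k\phi_{ik}(z_k)-c_i.\tag{3}$$
The *net couplings* $\phi_{ik}$ and the *bias* $c$ are
$$\phi_{ik}(y)=u\nu_iS(A_{ik}y)+\tfrac14p^{ik}\tanh(y/\eta),\qquad c_i=-\tfrac14\sum_{k\ne i}p_\perp^{ik}-\tfrac12(b_1^i-b_2^i).$$
The reduced equation in [2] omits the factor $\frac12$ in the last term, which only rescales $b_1-b_2$.

In the *homogeneous case* of [2], we have $d_i=d$, $\nu_i=1$, $A_{ii}=\alpha$, and $A_{ik}=\gamma a_{ik}$ for $k\ne i$, where $(a_{ik})$ is the adjacency matrix of a graph $G$. One game, with parameters $p$ and $p_\perp$, is played along the edges of a graph $\hat G$.

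For vectors, $\ge$ is entrywise and $\gg$ means strict inequality in every entry. *Mutual cooperation* is an equilibrium $z\gg0$, and *mutual defection* is an equilibrium $z\ll0$. We call (3) *bistable* if it has a Lyapunov stable equilibrium of each kind. Equilibria with mixed signs may exist as well.

### B. Sigmoidal Net Coupling

**Assumption 1.**

- (a) The directed graph with an edge $(i,k)$ whenever $A_{ik}>0$ or $p^{ik}>0$ is strongly connected, and no row of $(A_{ik})$ vanishes.
- (b) Whenever $p^{ik}<0$, we have $S=\tanh$ and $0<\eta A_{ik}\le1$.
- (c) We have $u>u_0$, where $u_0=0$ if all $p^{ik}\ge0$, and otherwise
$$u_0=\max_{p^{ik}<0}\frac{|p^{ik}|}{4\nu_i(\eta A_{ik})^3}.$$

Parts (b) and (c) impose nothing when all $p^{ik}\ge0$.

**Lemma 1.** *Under Assumption 1, every nonzero $\phi_{ik}$ is odd and bounded, with $\phi_{ik}'>0$ on $\mathbb R$ and $\phi''_{ik}<0$ on $(0,\infty)$.*

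**Remark 1.** Substitutes require some restriction even in the local theory. Take two homogeneous agents with $S=\tanh$, $d=\gamma=1$, $\alpha=0$, $\eta=\frac12$, $p=-4$, and $c=0$. On the invariant diagonal,
$$\dot y=(u-3)y+\tfrac13(8-u)y^3+O(y^5).$$
The pitchfork at $u^*=3$ is subcritical, so its branches are unstable. The cubic coefficient changes sign exactly at $u_0=8$.

## III. Global Bistability Analysis of 2-Strategy Games

Let $\Delta$ be the probability simplex in $\mathbb R^{N_a}$. For $w\in\Delta$ define
$$H_u(w)=\sum_k\ \sup_{y\ge0}\Big(\sum_iw_i\phi_{ik}(y)-w_ky\Big).\tag{4}$$
The $k$-th term is the largest weighted support that agent $k$ can give to cooperation, net of its own resistance. The function $H_u$ is nonnegative, convex, and independent of $c$.

Let $\lambda(u)$ be the spectral radius of the matrix $(\phi_{ik}'(0))$. The pitchfork of [2] occurs where $\lambda(u^*)=1$.

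**Theorem 1 (Exact bistability in games).** *Consider (3) under Assumption 1, with any $c\in\mathbb R^{N_a}$.*

**i)** *Stable mutual cooperation exists if and only if $\langle w,c\rangle<H_u(w)$ for all $w\in\Delta$. It is then unique, locally exponentially stable, and equal to the entrywise largest equilibrium $z^+$. Each entry of $z^+$ increases strictly with $u$. The mirror statements hold for mutual defection, with $-c$ in place of $c$. Thus (3) is bistable if and only if*
$$|\langle w,c\rangle|<H_u(w)\qquad\text{for all }w\in\Delta.\tag{5}$$

**ii)** *There is a threshold $u_+\in[u_0,\infty)$ such that, for $u>u_0$, stable mutual cooperation exists exactly when $u>u_+$. If $u_+>u_0$, then at $u=u_+$ there is exactly one equilibrium $e\ge0$, and $z^+\to e$ as $u\downarrow u_+$. Either some $e_i=0$, or $e$ is a nondegenerate saddle-node bifurcation point.*

**iii)** *The set of biases satisfying (5) is empty if $\lambda(u)\le1$. It is a bounded, open, convex neighborhood of $0$ if $\lambda(u)>1$. If $c\ge0$ and $c\ne0$, stable mutual defection exists for every $u>u_0$, so (3) is bistable exactly when $u>u_+$.*

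**Remark 2.** The unfolding parameter of [2] is a multiple of $\langle w,c\rangle$ for one vector $w$, the leading left eigenvector. Condition (5) tests every $w\in\Delta$ and gives the exact tolerance for each. Checking it amounts to minimizing the convex functions $H_u(w)\mp\langle w,c\rangle$ over $\Delta$.

Next, let $\mathcal R$ be the region of attraction of $z^+$. Let $\mathcal C$ be the set of initial states from which no agent ever favors defection, that is, $z(t)\ge0$ for all $t\ge0$.

**Theorem 2 (Regions of attraction).** *Let Assumption 1 hold for all parameter values being compared.*

**i)** *Suppose stable mutual cooperation exists. Then $\mathcal C$ is a convex neighborhood of $z^+$ whose interior lies in $\mathcal R$. Raising $u$ or any $A_{ik}$ does not shrink $\mathcal C$. Lowering any $c_i$ shrinks neither $\mathcal C$ nor $\mathcal R$.*

**ii)** *Consider two homogeneous agents with $0\le\alpha\le\gamma$ and $c_1=c_2>0$. If $u_+<u<u'$, then $\mathcal R(u)\subsetneq\mathcal R(u')$.*

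**iii)** *Let $N_a\ge3$, let the game be additive, and let $d_i=d$ for all $i$. There is $\bar u>u^*$ with the following property. Whenever $u^*<u<u'<\bar u$, there is an initial state that, for every sufficiently small $c$, converges to mutual cooperation under attention $u$ and to mutual defection under attention $u'$.*

For the rest of this section, take homogeneous agents with $S=\tanh$, $\alpha=0$, and $\gamma=\eta=1$, as in the simulations of [2]. Let $G$ be undirected and connected, with minimum degree $\delta$ and largest adjacency eigenvalue $\lambda_G$. Define
$$h(g)=\max_{y\ge0}(g\tanh y-y)=\begin{cases}\sqrt{g(g-1)}-\operatorname{arcosh}\sqrt g,&g\ge1,\\0,&g<1.\end{cases}$$
We write $h^{-1}$ for the inverse of $h$ on $[1,\infty)$.

**Prisoner's dilemma:** Let $\hat G=G$ and $b^i_1=b^i_2=0$. Put $\tau=-p_\perp/4>0$, and note that $u_0=\max\{0,-p/4\}$.

**Corollary 1.** *For $u>u_0$, the system is bistable if*
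$$h\big(\delta(u+p/4)\big)>\delta\tau.\tag{6}$$
*If $G$ is regular, (6) is also necessary. On every $G$, bistability requires $2u>p_{DC}-p_{CC}$.*

**Public goods game:** With $N_s=2$ we have $u_0=0$ and $c=\tau\mathbf 1$, where now $\tau=\kappa/2$.

**Corollary 2.** *The system is bistable exactly when $u>u_+$, and*
$$\max\Big\{\frac{\tau}{\delta},\frac{h^{-1}(\tau)}{\lambda_G}\Big\}\le u_+\le\frac{h^{-1}(\tau)}{\delta}.$$
*The upper bound is attained on regular graphs. On every fixed $G$, we have $u_+\to1/\lambda_G$ as $\tau\to0$ and $u_+\sim\tau/\delta$ as $\tau\to\infty$.*

Thus the leading eigenvalue governs the threshold under weak temptation, while the least connected agent governs it under strong temptation.

## IV. Public Goods Games with More Strategies

For $N_s>2$, the projection $P_0$ makes the strategies compete, and Theorem 1 does not apply directly. The function (4) nevertheless controls the outcome. Form it from $\phi_{ik}(y)=u\nu_iS(A_{ik}y)$, and set
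$$c^*(u)=\min_{w\in\Delta}H_u(w),\qquad\tau_{jl}=\tfrac12\kappa(l-j)\quad(j<l).$$

**Theorem 3.** *Consider (1) with payoffs (2) and a strongly connected graph of gains.*

**i)** *For any $N_s$, if $\tau_{jl}>c^*(u)$, then no solution satisfies $Z_{ij}(t)\ge Z_{il}(t)$ for all $i$ and all $t\ge0$.*

**ii)** *Let $N_s$ be even, $j\le N_s/2$, and $l=N_s+1-j$. A locally exponentially stable equilibrium with $Z_{ij}>Z_{il}$ for all $i$ exists if and only if $\tau_{jl}<c^*(u)$. If this inequality holds for $r$ values of $j$, there are at least $2^r$ locally exponentially stable equilibria.*

**iii)** *Let $N_s=3$, and let $u_+$ and $e$ be given by Theorem 1 for $c=\tau_{13}\mathbf 1$. Suppose $e\gg0$, as is the case for homogeneous agents on an undirected regular graph. Then, for all $u$ near $u_+$, every equilibrium with $Z_{i1}\ge Z_{i3}$ for all $i$ is unstable.*

For even $N_s$, a unanimous preference for full contribution over free riding can therefore be exponentially stable exactly when $\kappa(N_s-1)<2c^*(u)$. This compares two strategies and does not assert that full contribution is the favorite. By iii), the same inequality is not sufficient when $N_s=3$.

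## V. Numerical Studies

The values below come from the formulas above and involve no simulation.

### A. Prisoner's Dilemma

The two-agent simulations in [2] use $u=10$ and $(p_{CC},p_{CD},p_{DC},p_{DD})=(35,-r,40+r,5)$. Here $p=0$ and $\tau=(5+r)/2$. By Corollary 1, stable cooperation exists exactly when
$$r<2h(10)-5\approx10.34.$$
This agrees with the cooperation observed there at $r=0$ and $r=10$, and with its absence at $r=20$.

The bifurcation diagrams in [2] use $(p_{CC},0,40,5)$. For $p_{CC}=15$ we obtain $u^*=6$ and $u_+\approx14.82$. For $p_{CC}=30$ we obtain $u^*=2.25$ and $u_+\approx7.05$. In both cases cooperation first becomes stable far from the pitchfork.

### B. Public Goods Game

Let $N_a=20$, $N_s=2$, and $\rho=2$, so that $\tau=0.45a$. For $u=5$ and $a=40$, Corollary 2 gives bistability on every connected graph with $\delta\ge5$ and on none with $\delta\le3$.

The pitchfork and the true threshold can rank networks in opposite orders. For $a=10$, the star has $u^*\approx0.23$ and $u_+\ge4.5$, while the cycle has $u^*=0.5$ and $u_+\approx3.31$.

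## VI. Final Remarks

Under Assumption 1, condition (5) decides bistability for every payoff bias. In the same class, more attention never shrinks the set of initial states from which no agent ever favors defection. It can, however, remove states from the full region of attraction once there are three agents.

Our results do not cover antagonistic gains or substitutes outside Assumption 1, although the local analysis of [2] allows some negative couplings. We have not classified equilibria with mixed signs. The exact stability threshold for an odd number of contribution levels also remains open.

## Appendix

*Proof of Lemma 1.* Oddness and boundedness are clear, and so is $\phi''_{ik}<0$ on $(0,\infty)$ when $p^{ik}\ge0$. Suppose $p^{ik}<0$. The function
$$\omega(y)=-\tanh''(y)/y=2\operatorname{sech}^2(y)\tanh(y)/y$$
is positive and decreasing on $(0,\infty)$. Since $A_{ik}\le1/\eta$ and $u>u_0$,
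$$-\phi_{ik}''(y)/y=u\nu_iA_{ik}^3\,\omega(A_{ik}y)-\tfrac14|p^{ik}|\eta^{-3}\omega(y/\eta)>0.$$
In both cases $\phi'_{ik}$ is even and strictly decreasing in $|y|$. It must stay positive, because $\phi_{ik}$ is bounded below. ∎

*Standard facts.* By Lemma 1, the Jacobian $J(z)$ of $F$ is irreducible with nonnegative off-diagonal entries. Solutions of (3) are bounded in forward time because the couplings are bounded. We use the following facts from [14, Chs. 3–4].

- **Comparison.** If $\dot\zeta\le DF(\zeta)$ and $\zeta(0)\le z(0)$, where $z$ solves (3), then $\zeta(t)\le z(t)$ for $t\ge0$. We call $\zeta$ a subsolution. If $F(z(0))\ge0$, then $z$ is nondecreasing and converges to an equilibrium. Both statements also hold with the order reversed.
- **Perron–Frobenius.** The matrix $DJ(z)$ has a simple real eigenvalue $\mu$ that exceeds the real parts of all its other eigenvalues. Its right and left eigenvectors $v,\ell$ are positive, and no other eigenvalue has a positive eigenvector. Increasing any entry of the matrix strictly increases $\mu$.

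For large $R$, all equilibria lie below $R\mathbf 1$ and $F(R\mathbf 1)\ll0$. The solution from $R\mathbf 1$ therefore decreases to a largest equilibrium $z^+$. By comparison, every solution satisfies $\limsup z(t)\le z^+$.

Each $F_i$ is concave on the nonnegative orthant, so
$$F(z')\le F(z)+J(z)(z'-z)\qquad(z,z'\ge0).\tag{7}$$
If $w\gg0$, then $\langle w,F\rangle$ is strictly concave there, since for each $k$ some $\phi_{ik}$ is nonzero.

*Proof of Theorem 1.* Define
$$m=\max_{z\ge0}\min_iF_i(z).$$
The maximum exists because $\min_iF_i(z)\le\text{const}-\max_iz_i$. The function $\langle w,F(z)\rangle$ is continuous, linear in $w$ on the compact convex set $\Delta$, and concave in $z\ge0$. The minimax theorem [15] thus allows us to exchange $\min_w$ and $\sup_z$. The supremum separates over the coordinates of $z$, which gives
$$m=\min_{w\in\Delta}\big(H_u(w)-\langle w,c\rangle\big).\tag{8}$$

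**i)** We first prove the following claim.

> **(∗)** If $\xi\ge0$ and $F(\xi)\gg0$, then $z^+\gg\xi$, the equilibrium $z^+$ is locally exponentially stable, and every solution with $z(0)\ge\xi$ converges to $z^+$.

The solution from $\xi$ increases to an equilibrium $e\gg\xi$. Let $\mu$ and $\ell$ belong to $DJ(e)$. By (7), $0\ll F(\xi)\le J(e)(\xi-e)$. Multiplying by $\ell^TD$ gives $\mu\langle\ell,\xi-e\rangle>0$, so $\mu<0$.

Again by (7), $0\le J(e)(z^+-e)$, so $\mu\langle\ell,z^+-e\rangle\ge0$. Since $z^+\ge e$, this forces $e=z^+$. A solution with $z(0)\ge\xi$ has $\liminf z(t)\ge z^+$ by comparison, and therefore converges to $z^+$. This proves (∗). In particular, $m>0$ implies stable mutual cooperation.

Conversely, let $e\gg0$ be a Lyapunov stable equilibrium, and let $\mu,v,\ell$ belong to $DJ(e)$. Stability gives $\mu\le0$.

Suppose $\mu=0$. Then $e$ is a critical point of the strictly concave function $\langle D\ell,F\rangle$. Hence
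$$\tfrac{d}{dt}\langle\ell,z\rangle=\langle D\ell,F(z)\rangle<0\qquad(z\ge0,\ z\ne e).$$
For small $\varepsilon>0$, stability keeps the solution from $e-\varepsilon v$ in a compact subset of the orthant. Along this solution $\langle\ell,z\rangle\le\langle\ell,e-\varepsilon v\rangle$, so it stays away from $e$. Then $\langle\ell,z\rangle$ decreases at a rate bounded away from zero, which contradicts boundedness.

Therefore $\mu<0$, and $DF(e-\varepsilon v)=-\varepsilon\mu v+o(\varepsilon)\gg0$ for small $\varepsilon$. So $m>0$, and (∗) with $\xi=e-\varepsilon v$ gives $e=z^+$. Together with (8), this proves the criterion and uniqueness.

If $u'>u$, then $F_{u'}(z^+(u))\gg0$, because no row of $(A_{ik})$ vanishes. By (∗), $z^+(u')\gg z^+(u)$. The statements on defection follow from the symmetry $(z,c)\mapsto(-z,-c)$.

**ii)** On the orthant, $\partial_uF$ is bounded and nonnegative. So $m$ is continuous and nondecreasing in $u$. Testing $z=\mathbf 1$ shows that $m\to\infty$ as $u\to\infty$. Hence $\{u>u_0:m>0\}=(u_+,\infty)$ for some $u_+\geq u_0$. If $u_+>u_0$, then $m=0$ at $u_+$.

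At that value, let $e$ attain the maximum defining $m$, and let $w$ attain the minimum in (8). Then $F(e)\ge0$, while $\langle w,F\rangle\le0$ on the orthant. So $e$ maximizes $\langle w,F\rangle$ there.

If $w$ had a zero entry, strong connectivity would give $i,k$ with $w_i>0=w_k$ and $\phi_{ik}\ne0$. Then $\langle w,F\rangle$ would increase strictly in $z_k$ and have no maximizer. Thus $w\gg0$, and consequently $F(e)=0$. Strict concavity now gives
$$z\ge0\ \text{ and }\ F(z)\ge0\quad\Longrightarrow\quad z=e.\tag{9}$$
As $u\downarrow u_+$, the equilibria $z^+(u)$ decrease to a nonnegative equilibrium, which is $e$ by (9).

If $e\gg0$, then $w^TJ(e)=0$. So $D^{-1}w$ is a positive left null vector of $DJ(e)$. Zero is therefore a simple eigenvalue, with a right eigenvector $v\gg0$, and all other eigenvalues have negative real part. Moreover,
$$\langle w,\partial_uF(e)\rangle>0,\qquad\sum_{i,k}w_i\phi_{ik}''(e_k)v_k^2<0.$$
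These are the transversality and nondegeneracy conditions for a saddle-node bifurcation [16, §4.2].

**iii)** Suppose $\lambda(u)\le1$, and let $w\in\Delta$ be the left Perron vector of $(\phi'_{ik}(0))$. For $y\ge0$, concavity gives $\sum_iw_i\phi_{ik}(y)\le\lambda(u)w_ky$. So $H_u(w)=0$ and (5) fails.

Suppose $\lambda(u)>1$, and let $v$ be the right Perron vector. For $c=0$ and small $\varepsilon>0$ we have $F(\varepsilon v)\gg0$, so $c=0$ satisfies (5). The set defined by (5) is convex. It is bounded, by testing the vertices of $\Delta$, and open, because $m$ is continuous in $c$.

Finally, let $c\ge0$ and $c\ne0$. If $w\gg0$, then $-\langle w,c\rangle<0\le H_u(w)$. Otherwise there are $i,k$ with $w_i>0=w_k$ and $\phi_{ik}\ne0$, and then $-\langle w,c\rangle\le0<H_u(w)$. By i), stable mutual defection exists. ∎

*Proof of Theorem 2.* **i)** By concavity, a convex combination of two nonnegative solutions is a nonnegative subsolution. Comparison shows that $\mathcal C$ is convex. It is a neighborhood of $z^+$ because $z^+\gg0$ is stable.

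Fix $\xi\ge0$ with $F(\xi)\gg0$, and choose $\beta>0$ with $\beta\xi\le DF(\xi)$. An interior point of $\mathcal C$ can be written as $z(0)=(1-\theta_0)\tilde z(0)+\theta_0\xi$, where $\tilde z$ is a nonnegative solution and $0<\theta_0<1$. Put
$$\theta(t)=\theta_0\exp(\beta t),\qquad\zeta=(1-\theta)\tilde z+\theta\xi.$$
While $\theta\le1$, concavity and $\tilde z\ge0$ give
$$\dot\zeta=(1-\theta)DF(\tilde z)+\beta\theta(\xi-\tilde z)\le DF(\zeta)-\theta\big(DF(\xi)-\beta\xi\big)\le DF(\zeta).$$
At the time $T$ when $\theta(T)=1$, comparison yields $z(T)\ge\xi$. By (∗), $z(t)\to z^+$.

Raising $u$, raising $A_{ik}$, or lowering $c_i$ does not decrease $F$ on the orthant. A nonnegative solution of the old system is thus a subsolution of the new one, so $\mathcal C$ does not shrink.

Lowering $c_i$ does not decrease $F$ anywhere, and it preserves $F(\xi)\gg0$. An old solution converging to $z^+\gg\xi$ eventually exceeds $\xi$. So does the new solution from the same initial state, and (∗) applies.

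**ii)** Rescale time so that $d=1$. Write $\chi=\phi_{11}=\phi_{22}$, $\phi=\phi_{12}=\phi_{21}$, and $g=\chi+\phi$. In the coordinates $\sigma=z_1+z_2$ and $y=z_2$,
$$\dot\sigma=-\sigma+g(\sigma-y)+g(y)-2c_1,\qquad\dot y=-y+\chi(y)+\phi(\sigma-y)-c_1.\tag{10}$$
Consider the convex set $\Omega=\{z_1\ge|z_2|\}$. On $\Omega$, the off-diagonal derivatives of (10) are $g'(z_2)-g'(z_1)\ge0$ and $\phi'(z_1)>0$. The derivatives of its right-hand sides with respect to $u$ are
$$S(\alpha z_1)+S(\alpha z_2)+S(\gamma z_1)+S(\gamma z_2)\quad\text{and}\quad S(\alpha z_2)+S(\gamma z_1).$$
Both are nonnegative on $\Omega$, the second because $\alpha\le\gamma$.

Let $z$ and $z'$ start at the same point of $\mathcal R(u)$, with attentions $u$ and $u'$. By symmetry we may assume $z_1(0)\ge z_2(0)$. Both solutions keep this order, since the diagonal is invariant. On the line $\sigma=0$ we have $\dot\sigma=-2c_1<0$, so $\{\sigma\le0\}$ is forward invariant. Because $z(t)\to z^+\gg0$, it follows that $\sigma(t)>0$ for all $t$. Thus $z$ stays in $\Omega$.

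While $\sigma'\ge0$, the segment from $z$ to $z'$ lies in $\Omega$. Integrating the Jacobian along it shows that $(\sigma'-\sigma,y'-y)$ solves a linear system with nonnegative off-diagonal coefficients, nonnegative forcing, and zero initial value. Hence $\sigma'\ge\sigma>0$ and $y'\ge y$. In particular $\sigma'$ never reaches zero, so these inequalities hold for all $t$.

By symmetry, $z^+(u)=y_+\mathbf 1$ for some $y_+>0$. We have shown that $\liminf\min_iz_i'(t)\ge y_+$. Since $F_{u'}((y_+-\varepsilon)\mathbf 1)\gg0$ for small $\varepsilon$, claim (∗) gives $z'(t)\to z^+(u')$.

For strictness, let $f(y)=-y+g(y)-c_1$ at attention $u$. Then $f(0)<0$, $f(y_+)=0$, and $f'(y_+)<0$. So $f$ has a zero $s\in(0,y_+)$. The equilibrium $s\mathbf 1$ is not in $\mathcal R(u)$. It is in $\mathcal R(u')$, because $F_{u'}(s\mathbf 1)\gg0$.

**iii)** First take $c=0$. Then $F_u(z)=-z+u\Phi(z)$, where $\Phi_i(z)=\nu_i\sum_kS(A_{ik}z_k)$. The right and left Perron vectors $v,w$ of $J(0)$ do not depend on $u$. For $u$ in some interval $(u^*,\bar u)$, the origin is hyperbolic, with unstable direction $v$ and stable subspace $w^\perp$.

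By the stable manifold theorem [16, §2.7], its local stable manifold is a graph
$$\Sigma_u=\{q+\psi_u(q)v:\ q\in w^\perp,\ |q|\text{ small}\}.$$
Here $\psi_u$ is $C^1$, and it vanishes at $0$ together with its derivative. It is odd because $F_u$ is odd.

We claim that $q+sv$ converges to $z^+$ whenever $q$ is small and $s>\psi_u(q)$. Let $\tilde z(t)\to0$ be the solution from $q+\psi_u(q)v$. Since $J(z)v\gg0$ near the origin, $\tilde z+\varepsilon v$ is a subsolution for small $\varepsilon>0$. The solution from $q+sv$ therefore enters the open positive orthant. For $c=0$ the closed orthant is invariant, so the open orthant lies in $\mathcal R$ by i). This proves the claim. By oddness, $s<\psi_u(q)$ leads to $-z^+$.

Now fix $u^*<u<u'<\bar u$, and suppose $\psi_u=\psi_{u'}=\psi$ near $0$. Both $F_u$ and $F_{u'}$ are tangent to the common graph. Hence so are the vector fields $z$ and $\Phi(z)$.

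Tangency of $z$ gives $\langle\nabla\psi(q),q\rangle=\psi(q)$. So $\psi(\theta q)/\theta$ is constant for $0<\theta\le1$, and letting $\theta\to0$ gives $\psi=0$.

Tangency of $\Phi$ then gives $\langle w,\Phi(z)\rangle=0$ for all small $z\in w^\perp$. Define
$$g_k(y)=\sum_iw_i\nu_iS(A_{ik}y/w_k).$$
These functions are odd and strictly concave on $[0,\infty)$. They satisfy $\sum_kg_k(y_k)=0$ for all small vectors with $\sum_ky_k=0$. Vectors with two nonzero entries show that all $g_k$ agree near $0$. Since $N_a\ge3$, we may also take $(2y,-y,-y,0,\dots,0)$, which gives $g_1(2y)=2g_1(y)$. This contradicts strict concavity.

Hence $\psi_u$ and $\psi_{u'}$ differ arbitrarily near $0$. By oddness, there are a small $q$ and a number $s$ with $\psi_u(q)<s<\psi_{u'}(q)$. The state $q+sv$ leads to cooperation under $u$ and to defection under $u'$.

Under $u$, this solution satisfies $z(T)\gg\xi$ for some finite $T$ and some $\xi\ge0$ with $F_u(\xi)\gg0$. Both strict inequalities persist for small $c$, so (∗) still gives cooperation. The mirror argument applies under $u'$. ∎

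*Proof of Corollaries 1 and 2.* In both games $c\gg0$, so bistability is equivalent to $m>0$. Also $\phi_{ik}=g\,a_{ik}\tanh$, where $g=u+p/4$ in the prisoner's dilemma and $g=u$ in the public goods game. Let $K_i$ be the degree of agent $i$. By (4), $H_u$ equals $gK_i$ at the $i$-th vertex of $\Delta$, and it equals $h(g\lambda_G)$ at the normalized Perron vector of $G$.

In the prisoner's dilemma, $c_i=\tau K_i$. If (6) holds, some $y>0$ satisfies $\delta(g\tanh y-\tau)>y$, and then $F(y\mathbf 1)\gg0$. On a regular graph, testing (5) at the Perron vector shows that (6) is necessary. Testing at a vertex gives $g>\tau$, which is $2u>p_{DC}-p_{CC}$.

In the public goods game, $h(u\delta)>\tau$ likewise gives $F(y\mathbf 1)\gg0$ for some $y>0$. The two tests show that $u\delta>\tau$ and $h(u\lambda_G)>\tau$ are necessary. This proves the bounds, and $\lambda_G=\delta$ on regular graphs. The limit as $\tau\to0$ follows from Theorem 1 iii). The limit as $\tau\to\infty$ follows from $h(g)/g\to1$. ∎

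*Proof of Theorem 3.* Write $Z^j=(Z_{1j},\dots,Z_{N_aj})$. Each nonzero coupling $\phi$ satisfies
$$\tfrac12\big(\phi(s+y)-\phi(s-y)\big)\le\phi(y)\qquad(y\ge0,\ s\in\mathbb R),\tag{11}$$
with strict inequality if $y>0$ and $s\ne0$. Indeed, for $y>0$ the derivative of the left side with respect to $s$ has the sign of $-s$.

**i)** Suppose $\zeta=(Z^j-Z^l)/2\ge0$ for all $t\ge0$. The mean subtracted by $P_0$ cancels in this difference. So (11) gives
$$\dot\zeta\le DF(\zeta),\qquad\text{with }c=\tau_{jl}\mathbf 1.\tag{12}$$
If $w$ minimizes $H_u$, then $\frac d{dt}\langle w,D^{-1}\zeta\rangle\le c^*(u)-\tau_{jl}<0$ for all $t$. This contradicts $\zeta\ge0$.

**ii)** An exponentially stable equilibrium with $Z^j\gg Z^l$ persists under a small increase of $a$, by the implicit function theorem. Applying i) after this increase shows that the original parameters satisfy $\tau_{jl}<c^*(u)$.

For the converse, let $z^+[\tau]\gg0$ denote the stable equilibrium of (3) with $c=\tau\mathbf 1$. By Theorem 1 it exists for every real $\tau<c^*(u)$, and by (∗) it decreases with $\tau$.

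For each $j\le N_s/2$, put $\tau_j=\tau_{j,N_s+1-j}>0$ and choose a sign $\epsilon_j\in\{-1,1\}$ with $\epsilon_j\tau_j<c^*(u)$. The sign $-1$ is always allowed. Set
$$Z^j=\epsilon_j\,z^+[\epsilon_j\tau_j],\qquad Z^{N_s+1-j}=-Z^j.$$
By oddness, the social terms of each agent sum to zero over the strategies, so $P_0$ leaves them unchanged. The equilibrium equation for $Z^j$ reduces to that of (3) with $c=\tau_j\mathbf 1$. The equation for $Z^{N_s+1-j}$ is its negative. Thus $Z$ is an equilibrium of (1).

It remains to prove stability against all perturbations, including those that break this pairing. Let $\underline z=z^+[\max_j\epsilon_j\tau_j]$. Then $|Z_{kj}|\ge\underline z_k$ for all $k$ and $j$. The linearization of (1) at $Z$ is
$$\dot Y_i=d_i\Big(-Y_i+\sum_kB_{ik}Y_k\Big),\qquad B_{ik}=P_0\operatorname{diag}_j\big(\phi'_{ik}(Z_{kj})\big),$$
and $\|B_{ik}\|_2\le\phi_{ik}'(\underline z_k)$.

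Suppose it had an eigenvalue $s$ with $\operatorname{Re}s\ge0$ and eigenvector $Y$. The numbers $y_i=\|Y_i\|_2$ would satisfy
$$y_i\le|1+s/d_i|\,y_i\le\sum_k\phi'_{ik}(\underline z_k)y_k,$$
that is, $J(\underline z)y\ge0$. Let $\mu<0$ and $\ell$ belong to $DJ(\underline z)$. Multiplying by $\ell^TD$ gives $\mu\langle\ell,y\rangle\ge0$, which is impossible for $y\ge0$ with $y\neq 0$. So $Z$ is exponentially stable.

The choice $\epsilon_j=1$ gives $Z^j\gg Z^{N_s+1-j}$. The $2^r$ allowed sign choices give distinct equilibria.

**iii)** At $u=u_+$, let $Z$ be an equilibrium with $\zeta=(Z^1-Z^3)/2\ge0$. By (12), $F(\zeta)\ge0$. So (9) gives $\zeta=e$ and $F(\zeta)=0$. Equality therefore holds in every instance of (11) used to derive (12). Since $e\gg0$, this forces $Z^1+Z^3=0$. Hence $(Z^1,Z^2,Z^3)=(e,0,-e)$.

The linearization at this point preserves perturbations of the form $Y_k=y_k(1,-2,1)$. On them it acts as
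$$\dot y=D\big(\tfrac13J(e)+\tfrac23J(0)\big)y.$$
This matrix is entrywise at least $DJ(e)$ and differs from it. The leading eigenvalue of $DJ(e)$ is zero, so the matrix has a positive eigenvalue.

Equilibria are uniformly bounded for $u$ near $u_+$. Those with $Z^1\ge Z^3$ must therefore approach $(e,0,-e)$ as $u\to u_+$. By continuity of eigenvalues, they are unstable for $u$ near $u_+$.

Finally, consider homogeneous agents on an undirected regular graph. Then $F(y\mathbf 1)=f(y)\mathbf 1$ for a scalar function $f$. Testing $z=y\mathbf 1$ and $w=\mathbf 1/N_a$ shows that $m=\max_{y\ge0}f(y)$. At $u_+$, (9) then gives $e=y\mathbf 1$ with $f(y)=0$. Since $f(0)=-\kappa<0$, we have $y>0$. ∎
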